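# A Globally Convergent Euler Equation Method for Continuous Models with Bounded Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Euler equation methods are usually shown to converge by appeal to a planner's problem, to monotonicity, or to a stability condition. This paper gives a method that needs none of these. It simulates the model once, forwards, and picks each forecast to offset the residuals that followed similar forecasts in similar states. If the model's equations are continuous and keep states and forecast variables in compact sets, the simulation converges almost surely to the set of equilibrium state-forecast pairs, sunspot equilibria included. If the model and its solution are also Lipschitz, and Euler errors bound the distance to that solution in mean square, the average squared error over $T$ periods is $O((\log T/T)^{2/(d+2)})$, where $d$ is the dimension of the state space. Up to the logarithm, no method that sees only the simulated data can guarantee a better rate.

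## 1. Introduction

Many dynamic models are known only through their first-order conditions. Taxes, externalities and price-dependent collateral constraints typically remove the planner's problem, and with it the Bellman equation. What remains is a system of expectational equations and complementarity conditions.

The guarantees available for iterating on such a system depend on its structure. Coleman (1991) uses monotonicity, and Deaton (1991) a contraction. Rendahl (2015) admits many state variables and occasionally binding constraints by showing that time iteration reproduces value function iteration. His argument is confined to concave optimisation problems and to exact operations on functions. He also observes that fixed point iteration, which includes the parameterised expectations algorithm of den Haan and Marcet (1990), often oscillates or explodes.

I show that one fully discretised procedure converges in every model whose equations are continuous and keep its variables bounded. The procedure runs a single simulation. It records Euler residuals by the state and *by the forecast that preceded them*, and each period it solves one small system, with as many unknowns as there are forecasts. It needs no initial guess, no dampening parameter and no numerical integration.

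There are three main results. First, for every $\varepsilon>0$, the expected number of dates at which the simulation is $\varepsilon$ or more from the equilibrium set is finite. If equilibrium is unique, even allowing for sunspots, forecasts therefore converge to rational expectations, and random restarts recover the whole solution uniformly. Second, under Lipschitz conditions and a mean-square error bound of the kind studied by Santos (2000), the procedure attains the optimal rate of nonparametric regression, up to a logarithm. The feedback from forecasts to outcomes thus costs nothing in the exponent. Third, in compact concave programs with inequality constraints and a constraint qualification, the simulated decisions are always feasible and converge to the optimal ones, whether or not the value function is differentiable.

The closest work on equilibrium is that of Duffie *et al.* (1994) and Feng *et al.* (2014). They characterise and compute the equilibrium set of non-optimal economies by a backward recursion on sets, in the manner of Abreu *et al.* (1990). I use their notion of a self-generating set. Their recursion is comparably general, but it requires the model's equations, the distribution of the shocks, and repeated passes over the whole state space. The rule studied here uses only the data from one forward path.

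In this respect it belongs with stochastic simulation methods (Judd *et al.*, 2011) and adaptive learning (Marcet and Sargent, 1989; Chen and White, 1998; Evans and Honkapohja, 2001). The convergence results I know in that literature require the equilibrium to be stable under the updating scheme. No such condition appears below.

The forecasting device comes from the theory of calibration. Foster and Vohra (1997), Kakade and Foster (2008) and Foster and Hart (2021) link calibrated forecasts to equilibria of repeated static games, in the sense of time averages. Sandroni *et al.* (2003) obtain calibration along countably many subsequences. My Lemma 1 is an instance of the defensive forecasting of Vovk *et al.* (2005), and I claim no novelty for that technique. The contribution is what it yields in forward-looking models with state variables: convergence of the path itself, and at an optimal rate.

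## 2. Analysis

This section sets out the class of models, defines the procedure and states the results. It ends with a discussion of their scope.

### 2.1. A General Problem

Let $x_t\in X$ collect all state variables, endogenous and exogenous. Let $q_t\in\Pi$ be a vector of forecasts, and write $s_t=(x_t,q_t)\in S=X\times\Pi$. The model is

$$x_{t+1}=b(s_t,\omega_{t+1}),\qquad p_{t+1}=h(s_t,\omega_{t+1},q_{t+1}),\qquad q_t=E_t\,p_{t+1}. \tag{1}$$

The variable being forecast, $p_{t+1}$, may depend on both today's and tomorrow's forecasts.

ASSUMPTION 1. *$X\subset\mathbb R^\ell$ is compact, and $\Pi\subset\mathbb R^n$ is compact and convex. The innovations $\omega_t$ are i.i.d. with law $P$ on a compact metric space $\Omega$. The maps $b:S\times\Omega\to X$ and $h:S\times\Omega\times\Pi\to\Pi$ are continuous.*

Finite Markov chains and bounded autoregressions are admissible shocks. The generic system $x_{t+1}=f(x_t,x_{t+1},x_{t+2})$ in Rendahl (2015), with $f$ continuous and $X$ compact and convex, is the case $\Pi=X$, $b=q$ and $h=f(x,q,q')$.

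Complementarity conditions are also covered. Suppose that a vector $a_t$ must lie in a convex set $\mathcal A(x_t,a_t)$ and satisfy $(E_t f_{t+1})\cdot(a-a_t)\le0$ for all $a$ in that set, where $f_{t+1}=f(x_t,a_t,\omega_{t+1},a_{t+1})$. Take $q=(a,r)$, and let $h$ consist of the projection of $a+r$ on $\mathcal A(x,a)$, followed by $f$. This $h$ satisfies Assumption 1 if $f$ and $\mathcal A$ are continuous and the values of $\mathcal A$ are nonempty closed subsets of a fixed box.

After a change of units, $S\subset[0,1]^D$ with $D=\ell+n$. I write $|\cdot|$ for the maximum norm. The Euler residual is

$$u(s,\omega,q')=h(s,\omega,q')-q,\qquad u_t=u(s_t,\omega_{t+1},q_{t+1}),$$

so that $|u_t|\le1$.

A *path* is an adapted process $(s_t,\omega_t)$, on any filtered probability space, such that $\omega_{t+1}$ has law $P$ and is independent of date-$t$ information, and $x_{t+1}=b(s_t,\omega_{t+1})$. An *equilibrium* is a path with $E_tu_t=0$ for all $t$. The filtration may carry extraneous randomness, so sunspots are allowed. The *equilibrium set* $\mathcal E\subset S$ consists of the points from which an equilibrium starts.

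Two further assumptions are used only for rates.

ASSUMPTION 2. *The maps $b$ and $h$ are Lipschitz in $(s,q')$ with constant $L\ge1$, uniformly in $\omega$.*

ASSUMPTION 3. *There are a Lipschitz function $q^*:X\to\Pi$ and constants $A>0$ and $\gamma\in(0,1)$ such that every path from any $(x,q)\in S$ satisfies*

$$|q-q^*(x)|^2\le A\sum_{t\ge0}\gamma^t\,E|E_tu_t|^2. \tag{2}$$

Assumption 3 is a quantitative form of uniqueness: small Euler errors imply a nearly correct forecast. It makes no reference to an algorithm.

### 2.2. Results

For each level $j\ge1$, let $I_j$ be the regular grid on $[0,1]^D$ with mesh $\eta_j=2^{-j}$. Nodes of different levels are regarded as distinct. Let $\lambda_i$, $i\in I_j$, be the weights of piecewise linear interpolation on the standard triangulation. They are continuous, nonnegative and sum to one. Each vanishes at distance $\eta_j$ or more from its node, and at most $D+1$ are positive at any point.

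At date $t$, node $i\in I_j$ holds two accounts,

$$N_{i,t}=\sum_\tau\lambda_i(s_\tau),\qquad U_{i,t}=\sum_\tau\lambda_i(s_\tau)u_\tau,$$

where $\tau$ runs over the dates $t-2,t-4,\dots$ that are at least $2^j$. Odd and even dates are kept apart because $u_{t-1}$ is not known until $q_t$ has been chosen. Define

$$R_t(s)=\sum_{j:\,2^j\le t}\ \sum_{i\in I_j}\eta_j^{2D+2}\,\lambda_i(s)\,e^{-\eta_j^2N_{i,t}}\sinh(\eta_jU_{i,t}), \tag{3}$$

with $\sinh$ applied to each coordinate. A coordinate of $R_t(x,q)$ is positive when forecasts near $q$, made in states near $x$, have tended to be too low.

DEFINITION 1. ***Calibrated simulation*** *starts from any $x_0\in X$. At date $t$ it selects, measurably, any $q_t\in\Pi$ such that*

$$R_t(x_t,q_t)\cdot(p-q_t)\le\frac1{(t+1)(t+2)}\quad\text{for all }p\in\Pi. \tag{4}$$

*It then draws $\omega_{t+1}$ and sets $x_{t+1}=b(s_t,\omega_{t+1})$.*

Such a forecast exists. By Brouwer's theorem, the map sending $q$ to the Euclidean projection of $q+R_t(x_t,q)$ on $\Pi$ has a fixed point, and there the left side of (4) is nonpositive. By continuity, a search through a countable dense subset of $\Pi$ finds a solution of (4) in finitely many steps.

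PROPOSITION 1. *Under Assumption 1, calibrated simulation has the following properties.*

*(i) The set $\mathcal E$ is nonempty and compact. For every $\varepsilon>0$, the expected number of dates with $\operatorname{dist}(s_t,\mathcal E)\ge\varepsilon$ is finite. In particular, $\operatorname{dist}(s_t,\mathcal E)\to0$ almost surely.*

*(ii) Almost surely, every weak limit point of the empirical distributions of $(s_t,\omega_{t+1},s_{t+1})$ is the law of $(s_0,\omega_1,s_1)$ in a stationary equilibrium.*

*(iii) Suppose that Assumption 2 also holds, and fix a horizon $H$. Call $s$ $\varepsilon$-accurate if some path from $s$ has $\sum_{\tau<H}E|E_\tau u_\tau|\le\varepsilon$. There is a constant $C$ such that, for all $\varepsilon\in(0,1]$, the expected number of dates at which $s_t$ is not $\varepsilon$-accurate is at most $C\varepsilon^{-(D+2)}\log(2/\varepsilon)$.*

*Proof.* In Appendix A. □

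A single path reveals the solution only where it goes. To cover all of $X$, add *restarts*. At each date, with a fixed probability $\alpha\in(0,1)$, draw $x_{t+1}$ from a fixed distribution with full support on $X$ and record $u_t=0$. Let $\hat q_T(x)$ be the forecast made at the state nearest to $x$ among dates $T/2\le t\le T$.

COROLLARY 1. *Under Assumption 1, an equilibrium exists from every $x\in X$. With restarts, almost surely,*

$$\sup_{x\in X}\operatorname{dist}\big((x,\hat q_T(x)),\mathcal E\big)\to0.$$

*Suppose further that each $x$ has only one equilibrium forecast, $q^*(x)$. Then $q^*$ is continuous, and with restarts $\hat q_T\to q^*$ uniformly, almost surely. Without restarts, $q_t-q^*(x_t)\to0$ and $E_tu_t\to0$ almost surely.*

*Proof.* In Appendix A. □

The accounts are kept over states and forecasts jointly, which suggests a price in dimensionality. Under Assumption 3 that price is confined to the constant.

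PROPOSITION 2. *Let Assumptions 1–3 hold. Suppose that, for some $d>0$, $X$ can be covered by $O(r^{-d})$ balls of radius $r$ as $r\to0$. Then there is a constant $C$, depending only on the model and $d$, such that calibrated simulation satisfies*

$$E\,\#\{t\ge0:|q_t-q^*(x_t)|\ge\varepsilon\}\le C\varepsilon^{-(d+2)}\log(2/\varepsilon) \tag{5}$$

*for all $\varepsilon\in(0,1]$, and*

$$\frac1T\sum_{t<T}E|q_t-q^*(x_t)|^2\le C\Big(\frac{\log T}{T}\Big)^{2/(d+2)} \tag{6}$$

*for all $T\ge2$.*

*Proof.* In Appendix A. □

One may always take $d=\ell$, and shocks with finitely many values do not add to $d$. The procedure does not need to know $d$, $L$, $A$ or $\gamma$.

The exponent in (6) cannot be improved, because the class of models contains ordinary regression. The following is the lower bound of Stone (1982), adapted to bounded disturbances.

PROPOSITION 3. *For each integer $d\ge1$ there is $c>0$ with the following property. Take any $T\ge2$ and any rule, possibly randomised, that selects $q_t$ using only the observed states, outcomes and forecasts. Then there is a model with $X=[0,1]^d$, $\Pi=[0,1]$ and $x_0=0$, satisfying Assumptions 1–3 with $A=1$, $\gamma=1/2$ and all Lipschitz constants at most one, in which the left side of (6) is at least $cT^{-2/(d+2)}$.*

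*Proof.* In Appendix A. □

### 2.3. Discussion

#### 2.3.1. Why the procedure converges

Condition (4) forces the average residual to be small in every small region that is visited often, whatever the model and the shocks. The simulation thus satisfies, by construction, orthogonality conditions like those that den Haan and Marcet (1994) use as a test.

Now suppose that a forecast outside $\mathcal E$ is made repeatedly. It can be right on average only if it is sometimes followed by forecasts that are still harder to sustain. These must in turn be followed by worse ones, which cannot go on indefinitely in a compact set. The proof measures how hard a forecast is to sustain by the smallest discounted sum of Euler errors on any path that starts from it.

Dampening cannot replace this mechanism. Let $X$ be a single point, let $\Pi$ be the unit disc in the complex plane, and let $h$ be the projection of $(2+\mathrm i)q$ on $\Pi$. The residual has modulus at least $1/\sqrt5$ times that of $q$, so Assumptions 1–3 hold with $q^*=0$. A dampened fixed point iteration with weight $\theta\in(0,1]$ never sends a nonzero $q$ to zero. Near zero it multiplies $q$ by $1+\theta(1+\mathrm i)$, whose modulus exceeds one. It therefore fails from every nonzero starting value, under every sequence of weights.

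#### 2.3.2. Interpretation and limits

The rule (4) uses neither $b$, $h$ nor $P$. It can therefore be read as a learning rule for a public forecaster. Corollary 1 then says that one rule learns rational expectations in every economy that satisfies Assumption 1 and has a unique equilibrium.

Three limits should be noted. First, with many equilibria the procedure does not select one. The set $\mathcal E$ may then be large, and part (ii) of Proposition 1 is the more informative statement. The limit may be a sunspot equilibrium, with the accounts acting as the sunspot.

Second, boundedness is substantive. Truncating an unbounded variable makes Assumption 1 hold, but may create equilibria that the original model lacks. The next section shows that this does not distort decisions in concave programs.

Third, the rates count simulated periods. Evaluating $R_t$ involves at most $(D+1)\log_2t$ nodes, and only visited nodes are stored. But (4) is an $n$-dimensional fixed point problem. Bisection solves it when $n=1$, and I make no claim about its cost when $n$ is large. Proposition 3 does not restrict methods that can integrate the model's equations directly.

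## 3. An Application

This section applies the results to concave programs with occasionally binding constraints.

### 3.1. Model

Consider

$$v(k,z)=\max_{y\in\Gamma(k,z)}\{F(k,y,z)+\beta W(y,z)\},\qquad W(y,z)=\int v(y,\zeta(z,\omega))\,P(d\omega),$$

where $\beta\in(0,1)$ and $\Gamma(k,z)=\{y\in K:\mathbf m(k,y,z)\le0\}$. The innovations are as in Assumption 1. Let $g$ be the optimal policy.

ASSUMPTION 4. *The Euclidean sets $K$ and $Z$ are compact, $K$ is convex, and $\zeta:Z\times\Omega\to Z$ is continuous. The constraints $\mathbf m$ are convex in $(k,y)$, and $F$ is strictly concave in $(k,y)$ on the feasible set. Both functions and their derivatives in $(k,y)$ are jointly continuous, in the case of $F$ on a neighbourhood of the feasible set. Each $\Gamma(k,z)$ is a nonempty subset of $\operatorname{int}K$. At every feasible point, the $y$-gradients of the binding constraints are linearly independent.*

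These conditions strengthen those of Rendahl (2015), mainly by requiring compactness, a representation of the shocks by innovations, and the constraint qualification at all feasible points.

### 3.2. Solution Method

Given a forecast $q$ of the shadow price, let $y(k,z,q)$ maximise $F(k,y,z)+\beta q\cdot y$ on $\Gamma(k,z)$, with multipliers $\mu$. Let $\mathbf J_k$ and $\mathbf J_y$ have the constraint gradients as columns. The first-order condition and the implied shadow price are

$$F_y+\beta q-\mathbf J_y\mu=0,\qquad p(k,z,q)=F_k-\mathbf J_k\mu. \tag{7}$$

By compactness there is $r>0$ such that $K$ contains the closed Euclidean ball of radius $r$ around every feasible $y$. Let $B=(\max F-\min F)/(1-\beta)$, with extremes taken over the feasible set. Let $\Pi$ be the Euclidean ball around zero of any radius $M\ge2B/r$. With $x=(k,z)$, define

$$b(s,\omega)=\big(y(s),\zeta(z,\omega)\big),\qquad h(s,\omega,q')=\operatorname{proj}_\Pi\,p\big(b(s,\omega),q'\big). \tag{8}$$

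### 3.3. Accuracy of Solutions

PROPOSITION 4. *Let Assumption 4 hold.*

*(i) The model (8) satisfies Assumption 1, and $y(s)=g(k,z)$ on $\mathcal E$. Under calibrated simulation every decision is feasible, and for each $\varepsilon>0$ the expected number of dates with $|k_{t+1}-g(k_t,z_t)|\ge\varepsilon$ is finite. With restarts, $y(x,\hat q_T(x))\to g(x)$ uniformly, almost surely.*

*(ii) Suppose also that $F$ is strongly concave in $(k,y)$ and that $v(\cdot,z)$ has a Lipschitz gradient on $\operatorname{int}K$, both uniformly in $z$. Then (2) holds with $q^*(k,z)=W_y(g(k,z),z)$ and $\gamma=\sqrt\beta$.*

*(iii) Suppose that $F$ is strongly concave with a Lipschitz gradient, that $Z$ is finite, and that the constraints confine investment $y-(1-\delta)k$ to a fixed box, where $\delta\in(0,1]$. Then Proposition 2 applies, with $d$ equal to the number of capital goods.*

*Proof.* In Appendix A. □

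## 4. Concluding Remarks

A forward simulation can enforce the Euler equations on average in every region that it keeps visiting. In continuous models with bounded variables, this is enough to bring it to the equilibrium set, whether or not the economy is optimal, monotone or stable under dampened iteration. Under Lipschitz conditions and a mean-square error bound, it does so at the rate of nonparametric regression, up to a logarithm.

The constants in (3) were chosen to keep the proofs short, and I have not tested the procedure numerically. Designing a fast implementation and allowing unbounded variables are the natural next steps.

## A Proofs

LEMMA 1. *On every realisation of calibrated simulation, for all $T$, $j$ and $i\in I_j$,*

$$\Big|\sum_{t<T}\lambda_i(s_t)u_t\Big|\le\eta_j\sum_{t<T}\lambda_i(s_t)+\frac{8Dj}{\eta_j}.$$

*Proof.* With superscripts on $U$ denoting coordinates, let

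$$\Phi_t=\sum_{j\ge1}\sum_{i\in I_j}\sum_{a=1}^n\eta_j^{2D+1}e^{-\eta_j^2N_{i,t}}\cosh(\eta_jU^a_{i,t}).$$

Since $\#I_j=(2^j+1)^D\le\eta_j^{-2D}$, we have $\Phi_0=\Phi_1\le n$.

The inequality $e^{w-w^2}\le1+w$ holds for $|w|\le1/2$. It gives $e^{\pm\eta\lambda u-\eta^2\lambda}\le1\pm\eta\lambda u$ for scalars $0<\eta\le1/2$, $\lambda\in[0,1]$ and $|u|\le1$. Apply this to the two exponentials in each $\cosh$ at the levels with $2^j\le t$. The other levels do not change between $t$ and $t+2$, so

$$\Phi_{t+2}\le\Phi_t+R_t(s_t)\cdot u_t.$$

Since $u_t=p_{t+1}-q_t$ with $p_{t+1}\in\Pi$, condition (4) bounds the last term, and these bounds sum to one. Thus $\Phi_t\le n+1\le2^D$ for all $t$.

Keeping one term of $\Phi_t$, and using $\cosh w\ge e^{|w|}/2$,

$$\eta_j|U_{i,t}|-\eta_j^2N_{i,t}\le\big[(2D+1)j+D+1\big]\log2\le\tfrac72Dj.$$

Add these inequalities for $t=T$ and $t=T+1$, and divide by $\eta_j$. This covers all dates $2^j\le\tau<T$. The earlier dates contribute at most $1/\eta_j$. □

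Let $\mathcal L$ be the set of probability measures on $\Omega\times\Pi$ with first marginal $P$. It is compact and metrisable in the weak topology. Fix $\rho\in(0,1)$.

LEMMA 2. *There is a continuous function $\Lambda:S\to[0,1/(1-\rho)]$ such that*

$$\Lambda(s)=\min_{\pi\in\mathcal L}\Big\{\Big|\int u(s,\omega,q')\,d\pi\Big|+\rho\int\Lambda\big(b(s,\omega),q'\big)\,d\pi\Big\}. \tag{A.1}$$

*It equals the minimum of $\sum_t\rho^tE|E_tu_t|$ over paths from $s$, and therefore $\mathcal E=\{\Lambda=0\}$. Under Assumption 2, with $\rho=1/(2L)$, it is Lipschitz.*

*Proof.* For continuous $\Lambda$, the expression in braces is jointly continuous in $(s,\pi)$. The right side of (A.1) thus defines a contraction on $C(S)$. It preserves the stated range, so it has a fixed point with that range. Under Assumption 2, with $\rho L=1/2$, it also preserves the Lipschitz constant $2(L+1)$.

On any path, the conditional law of $(\omega_{t+1},q_{t+1})$ belongs to $\mathcal L$. Hence $\Lambda(s_t)\le|E_tu_t|+\rho E_t\Lambda(s_{t+1})$, and iteration gives $\Lambda(s)\le\sum_t\rho^tE|E_tu_t|$.

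The minimisers in (A.1) form a nonempty-valued correspondence with compact graph, which has a Borel selection $s\mapsto\pi_s$. Drawing $(\omega_{t+1},q_{t+1})$ from $\pi_{s_t}$ at each date defines a path on which equality holds. □

Two of the proofs below use the following notation. Fix $T$ and a level $j$, and write $\eta=\eta_j$. Let $Q$ be the sum over $t<T$ of the laws of $(s_t,\omega_{t+1},q_{t+1})$ under calibrated simulation. Denote its generic argument by $(\tilde s,\omega,q')$, and put $s'=(b(\tilde s,\omega),q')$. Let $\nu$ be the $\tilde s$-marginal of $Q$, and let $n_i=\int\lambda_i\,d\nu$.

When $n_i>0$, let $Q_i$ be the probability measure $\lambda_i(\tilde s)Q/n_i$. Since $\omega_{t+1}$ is independent of $s_t$, the $\omega$-marginal of $Q_i$ is $P$. Taking expectations in Lemma 1 gives

$$\Big|\int u\,dQ_i\Big|\le\eta+\frac{8Dj}{\eta n_i}. \tag{A.2}$$

### A.1 Proof of Proposition 1

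*Proof.* (i) Fix $\varepsilon>0$, and let $\psi=(\Lambda-\varepsilon)_+$. Let $\delta_j$ be the largest change in $u(s,\omega,q')$ or in $\Lambda(b(s,\omega),q')$ caused by moving $s$ a distance of at most $2\eta_j$. By uniform continuity we can choose $j$ with

$$\eta+2\delta_j\le(1-\rho)\varepsilon. \tag{A.3}$$

Take a node with $n_i>0$ and a point $s\in S$ with $\lambda_i(s)>0$. Under $Q_i$ we have $|\tilde s-s|\le2\eta$. Using the $(\omega,q')$-marginal of $Q_i$ in (A.1), and then (A.2),

$$\Lambda(s)\le\eta+2\delta_j+\frac{8Dj}{\eta n_i}+\rho\int\Lambda(s')\,dQ_i.$$

Since $\Lambda\le\psi+\varepsilon$, (A.3) implies

$$\psi(s)\le\frac{8Dj}{\eta n_i}+\rho\int\psi(s')\,dQ_i.$$

Integrate against $\lambda_i(s)\nu(ds)$ and sum over $i$:

$$\sum_{t<T}E\psi(s_t)\le\frac{8Dj\,\#I_j}{\eta}+\rho\sum_{t<T}E\psi(s_{t+1}).$$

The last sum exceeds the first by at most $\max\Lambda$. The level $j$ does not depend on $T$, so

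$$(1-\rho)\sum_{t\ge0}E\big(\Lambda(s_t)-\varepsilon\big)_+\le\frac{8Dj\,\#I_j}{\eta}+\frac{\rho}{1-\rho}. \tag{A.4}$$

Hence the expected number of dates with $\Lambda(s_t)\ge2\varepsilon$ is finite for every $\varepsilon$, and $\Lambda(s_t)\to0$ almost surely. It follows that $\mathcal E=\{\Lambda=0\}$ is nonempty as well as compact. On the compact set of points at distance at least $\varepsilon$ from $\mathcal E$, $\Lambda$ is bounded away from zero. This proves (i).

(ii) For continuous $\varphi$ on $S$ and $\chi$ on $\Omega$, the variables $\varphi(s_t)\big(\chi(\omega_{t+1})-\int\chi\,dP\big)$ are bounded martingale differences. Almost surely their averages tend to zero, simultaneously for countable dense sets of $\varphi$ and $\chi$. Fix such a realisation, and let $\bar Q$ be a limit point of the empirical distributions.

Under $\bar Q$, the innovation $\omega$ has law $P$ and is independent of $s$. The variables $s$ and $s'$ have the same law, and $x'=b(s,\omega)$.

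Lemma 1 gives $|\int\lambda_iu\,d\bar Q|\le\eta_j\int\lambda_i\,d\bar Q$ for $i\in I_j$. For a continuous real function $\varphi$ on the cube, the interpolants $\varphi_j=\sum_{i\in I_j}\varphi(i)\lambda_i$ therefore satisfy $|\int\varphi_ju\,d\bar Q|\le\eta_j\max|\varphi|$. They converge uniformly to $\varphi$, so $\int\varphi(s)u\,d\bar Q=0$. Thus $u$ has zero mean given $s$.

Start a Markov chain from the $s$-marginal of $\bar Q$, and give it the transition law $\bar Q(d\omega,ds'\mid s)$. This is the required stationary equilibrium.

(iii) Take $\rho=1/(2L)$. Then $\delta_j=O(\eta_j)$, so (A.3) holds with $\eta$ of order $\varepsilon$. The right side of (A.4) is then $O(\varepsilon^{-(D+1)}\log(2/\varepsilon))$. Hence the expected number of dates with $\Lambda(s_t)\ge2\varepsilon$ is $O(\varepsilon^{-(D+2)}\log(2/\varepsilon))$. By Lemma 2, a point that is not $\varepsilon$-accurate has $\Lambda\ge\rho^{H-1}\varepsilon$, and the claim follows. □

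### A.2 Proof of Corollary 1

*Proof.* A simulation with restarts is a calibrated simulation of a modified model. Its innovation space is the disjoint union of $\Omega$ and $X$. For $\omega\in X$, it has $b=\omega$ and $h=q$. This model satisfies Assumption 1. Let $\mathcal E'$ be its equilibrium set.

For $s\in\mathcal E'$, the minimiser in the modified version of (A.1) has zero mean residual and leads to $\mathcal E'$ with probability one. Condition it on $\omega\in\Omega$. The result lies in $\mathcal L$ and retains both properties, because restarts have zero residual. The original $\Lambda$ therefore satisfies $\max_{\mathcal E'}\Lambda\le\rho\max_{\mathcal E'}\Lambda$. So $\mathcal E'\subset\mathcal E$, and $\operatorname{dist}(s_t,\mathcal E)\to0$ almost surely.

The probability that the restarts between $T/2$ and $T$ miss a given open ball centred in $X$ decays exponentially in $T$. By compactness and the Borel–Cantelli lemma,

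$$\sup_{x\in X}\ \min_{T/2\le t\le T}|x-x_t|\to0$$

almost surely. This gives the uniform statement. Since $\mathcal E$ is compact, it also shows that $\mathcal E$ projects onto $X$.

Under uniqueness, $\mathcal E$ is the compact graph of $q^*$, so $q^*$ is continuous. The claims about $\hat q_T$ and $q_t$ follow from uniform continuity.

Finally, let $\bar u(s)=\int u\big(s,\omega,q^*(b(s,\omega))\big)\,dP$. For $s\in\mathcal E$ the minimiser in (A.1) must set $q'=q^*(b(s,\omega))$, so

$$\bar u(x,q^*(x))=0\quad\text{for all }x. \tag{A.5}$$

Thus $\bar u(s_t)\to0$ in the simulation without restarts. Moreover, $|E_tu_t-\bar u(s_t)|$ is at most the modulus of continuity of $h$ at $\varepsilon$, plus the conditional probability that $|q_{t+1}-q^*(x_{t+1})|\ge\varepsilon$. These conditional probabilities are almost surely summable by Proposition 1(i). Hence $E_tu_t\to0$. □

### A.3 Proof of Proposition 2

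*Proof.* Write $e(s)=|q-q^*(x)|\le1$. By (2) and Corollary 1, $\mathcal E$ is the graph of $q^*$, and (A.5) holds. Choose $H\ge1$ with $2AL^2\gamma^{H-1}\le1/2$. The constants $C_0,\dots,C_3$ below depend only on the model.

*Step 1: resampling.* Fix $T$ and a level $j$. Call node $i$ *sparse* if $n_i<8Dj/\eta^2$. By (A.2), every other node has $|\int u\,dQ_i|\le2\eta$. If $n_i=0$ but $\lambda_i$ is positive somewhere on $S$, define $Q_i$ by fixing $\tilde s$ at such a point, fixing $q'$ arbitrarily, and drawing $\omega$ from $P$.

Define a Markov chain $(\sigma_\tau)$ on $S$ as follows. Given $\sigma_\tau$, draw a node $i_\tau$ with probabilities $\lambda_i(\sigma_\tau)$. Then draw $(\tilde\sigma_\tau,\omega_{\tau+1},q'_{\tau+1})$ from $Q_{i_\tau}$, and set

$$\sigma_{\tau+1}=\big(b(\tilde\sigma_\tau,\omega_{\tau+1}),q'_{\tau+1}\big).$$

Date-$\tau$ information consists of all draws up to and including $i_\tau$. Then $\omega_{\tau+1}$ has law $P$ and is independent of that information, and $|\tilde\sigma_\tau-\sigma_\tau|\le2\eta$.

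Let $\mathcal K$ be the transition kernel of the chain. By construction, $\nu\mathcal K$ is the sum over $t<T$ of the laws of $s_{t+1}$. Hence, by induction, every measurable $\varphi$ with values in $[0,1]$ satisfies

$$\int\mathcal K^\tau\varphi\,d\nu\le\int\varphi\,d\nu+\tau. \tag{A.6}$$

*Step 2: comparison with a path.* Start the chain at $\sigma_0=s$. Let $\kappa$ be the smaller of $H$ and the first $\tau$ at which $i_\tau$ is sparse. Condition on a value of $i_0$ that is not sparse, so that $\kappa\ge1$.

Construct a path $(\hat x_\tau,\hat q_\tau)$ from $s$ with the same innovations as the chain. For $\tau<\kappa$ it uses the forecast in $\sigma_\tau$, and for $\tau\ge\kappa$ it uses $q^*(\hat x_\tau)$. Denote its residuals by $\hat u_\tau$. By (A.5), $E_\tau\hat u_\tau=0$ on $\{\tau\ge\kappa\}$.

Let $d_\tau$ be the distance between $\hat x_\tau$ and the state in $\sigma_\tau$. Then $d_0=0$, and $d_{\tau+1}\le L(d_\tau+2\eta)$ for $\tau<\kappa$. So $d_\tau=O(\eta)$ for $\tau\le\kappa$.

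For $\tau<\kappa$, the point $(\hat x_\tau,\hat q_\tau)$ is therefore within $O(\eta)$ of $\tilde\sigma_\tau$. Also $\hat q_{\tau+1}=q'_{\tau+1}$ unless $\kappa=\tau+1$. In that case they differ by at most $e(\sigma_{\tau+1})+O(\eta)$, because $q^*$ is Lipschitz. On $\{\tau<\kappa\}$ the node $i_\tau$ is not sparse, and so

$$|E_\tau\hat u_\tau|\le C_0\eta+L\,E_\tau\big[e(\sigma_{\tau+1})1\{\kappa=\tau+1\}\big].$$

Substitute this into (2), and use Jensen's inequality and the choice of $H$. With constants $C_1,C_2\ge1$,

$$e(s)^2\le C_1\eta^2+\tfrac12E\big[e(\sigma_H)^2\mid i_0\big]+C_2\sum_{\tau=0}^{H-1}E\big[e(\sigma_\tau)^21\{i_\tau\text{ sparse}\}\mid i_0\big].$$

This also holds when $i_0$ is sparse, because of the term $\tau=0$. Put $\phi(s)=e(s)^2\sum_{i\text{ sparse}}\lambda_i(s)$. Averaging over $i_0$ gives

$$e^2\le C_1\eta^2+\tfrac12\mathcal K^He^2+C_2\sum_{\tau<H}\mathcal K^\tau\phi. \tag{A.7}$$

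*Step 3: one scale.* Let $\psi_\varepsilon=(e^2-\varepsilon^2)_+$ and $V(\varepsilon)=\int\psi_\varepsilon\,d\nu$, which is at most $T$. For $\varepsilon\in(0,1]$, take the smallest $j$ with $C_1\eta_j^2\le\varepsilon^2/2$. Then $\varepsilon/\sqrt{8C_1}\le\eta\le\varepsilon$, and (A.7) implies

$$\psi_\varepsilon\le\tfrac12\mathcal K^H\psi_\varepsilon+C_2\sum_{\tau<H}\mathcal K^\tau\phi.$$

Integrating against $\nu$, using (A.6) and rearranging,

$$V(\varepsilon)\le C_3\Big(1+\int\phi\,d\nu\Big). \tag{A.8}$$

*Step 4: linking the scales.* Choose $R\ge2$ with $\frac43C_3R^{-d}\le\frac12$. On $\{e>2R\varepsilon\}$ we have $\phi\le e^2\le\frac43\psi_{R\varepsilon}$.

For the remaining set, cover $X$ by $O(\eta^{-d})$ balls of radius $\eta$. Over each ball, the forecasts with $e\le2R\varepsilon$ form a set of diameter $O(R\eta)$, since $q^*$ is Lipschitz. So only $O(R^n\eta^{-d})$ nodes have positive weight anywhere on $\{e\le2R\varepsilon\}$. Each sparse node among them contributes at most $(2R\varepsilon)^2\cdot8Dj/\eta^2=O(R^2j)$ to the integral of $\phi$ over this set.

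Hence (A.8) gives, with $C_4$ independent of $T$ and $\varepsilon$,

$$V(\varepsilon)\le\tfrac12R^d\,V(R\varepsilon)+C_4\,\varepsilon^{-d}\log(2/\varepsilon).$$

Since $V$ vanishes on $[1,\infty)$, finitely many iterations yield

$$V(\varepsilon)\le2C_4\,\varepsilon^{-d}\log(2/\varepsilon).$$

The expected number of dates $t<T$ with $e(s_t)\ge\varepsilon$ is at most $\frac43\varepsilon^{-2}V(\varepsilon/2)$. Letting $T\to\infty$ proves (5). Finally, $\sum_{t<T}Ee(s_t)^2\le T\varepsilon^2+V(\varepsilon)$, and the choice $\varepsilon=(\log T/T)^{1/(d+2)}$ proves (6). □

### A.4 Proof of Proposition 3

*Proof.* The argument is the standard hypercube construction. Let $x_1,x_2,\dots$ be independent and uniform on $[0,1]^d$, and let $p_{t+1}=f(x_t)+\xi_{t+1}$. The disturbances are independent of each other and of the states, with density $4\cos^2(2\pi\xi)$ on $[-\frac14,\frac14]$. Then $E_tu_t=f(x_t)-q_t$. If $f$ is 1-Lipschitz with values in $[\frac14,\frac34]$, Assumptions 1–3 hold as stated, with $q^*=f$.

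Let $1/r$ be the smallest integer with $4\pi^2Tr^{d+2}\le1/4$. Partition the cube into cells of side $r$, and let $\varphi(x)$ be the distance from $x$ to the boundary of its cell. Set $f=\frac12\pm\varphi$, with an independent fair sign for each cell. Every such $f$ is admissible, and $f(0)=\frac12$.

The square root of the disturbance density has a derivative whose squared integral is $4\pi^2$. Reversing one sign changes $f$ by at most $r$ on a set of measure $r^d$. The squared Hellinger distance between the two laws of $(x_\tau,p_{\tau+1})$ is thus at most $4\pi^2r^{d+2}$. These pairs are independent and unaffected by the forecasts. So the two laws of up to $T$ pairs have Hellinger distance, and hence total variation distance, at most $1/2$.

For $1\le t<T$, the state $x_t$ is independent of the earlier pairs. Condition on $x_t$ and on the signs of all other cells. For any forecast, the average of its squared errors under the two remaining signs is at least $\varphi(x_t)^2$. The two laws of the data have a common part of mass at least $1/2$. The mean squared error, averaged over signs, is therefore at least

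$$\tfrac12E\varphi(x_t)^2\ge2^{-d-1}(r/4)^2.$$

Summing over $t$, some choice of signs gives the stated bound. □

### A.5 Proof of Proposition 4

*Proof.* I work in the original units and write $\|\cdot\|$ for the Euclidean norm.

(i) The constraint qualification implies Slater's condition, so $\Gamma$ is continuous. Hence $v$ is continuous and concave in $k$, and $g$ is single-valued and continuous (Stokey *et al.*, 1989). The oscillation of $v$ is at most $B$.

The Kuhn–Tucker conditions determine $(y,\mu)$ uniquely and have a closed graph. The multipliers are bounded on $S$, since otherwise a normalised limit would contradict linear independence. So $y$, $\mu$ and $p$ are continuous, and Assumption 1 holds.

Define the nonnegative gaps

$$G(k,z,p)=\max_{k'\in K}\{v(k',z)-v(k,z)-p\cdot(k'-k)\},$$

$$\bar G(y,z,q)=\max_{y'\in K}\{W(y',z)-W(y,z)-q\cdot(y'-y)\}.$$

Fix $s$, and write $y=y(s)$, $p=p(s)$ and $\Delta(s)=v(k,z)-F(k,y,z)-\beta W(y,z)\ge0$. Concavity of $F-\mu\cdot\mathbf m$, complementary slackness and (7) give, for every feasible $(k',y')$,

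$$F(k',y',z)\le F(k,y,z)+p\cdot(k'-k)-\beta q\cdot(y'-y).$$

Add $\beta W(y',z)$ to both sides, take $y'=g(k',z)$, and maximise over $k'$. This yields

$$G(k,z,p)+\Delta(s)\le\beta\bar G(y,z,q). \tag{A.9}$$

Next, projecting $p$ on $\Pi$ does not increase $G$ if $K$ contains the ball of radius $r$ around $k$. Indeed, if $\|p\|>M$, then

$$G(k,z,p)\ge r\|p\|-B\ge B\ge G(k,z,0).$$

The projection lies between $0$ and $p$, and $G$ is convex in $p$, which proves the claim.

On any path, let $\bar G_t=\bar G(k_{t+1},z_t,q_t)$. The state $k_{t+1}$ is known at date $t$, and a maximum of expectations is at most the expectation of the maximum. Thus

$$\bar G(k_{t+1},z_t,q_t+E_tu_t)\le E_tG(k_{t+1},z_{t+1},p_{t+1})\le\beta E_t\bar G_{t+1}. \tag{A.10}$$

In equilibrium this reads $\bar G_t\le\beta E_t\bar G_{t+1}$. Since $\bar G_t$ is bounded, $\bar G_0=0$. By (A.9), $\Delta(s_0)=0$, so $y(s_0)=g(k_0,z_0)$. The continuous function $y(s)-g(k,z)$ therefore vanishes on $\mathcal E$. The remaining claims follow from Proposition 1 and Corollary 1.

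(ii) Let $c$ be the modulus of strong concavity of $F$. The functions $v$ and $W$ inherit it. If $y'$ attains the maximum in $\bar G_t$, then $\bar G_t\ge\frac c2\|y'-k_{t+1}\|^2$. Evaluating the left side of (A.10) at this $y'$ gives

$$\bar G_t\le\beta E_t\bar G_{t+1}+\|E_tu_t\|\sqrt{2\bar G_t/c}\le\beta E_t\bar G_{t+1}+(1-\sqrt\beta)\bar G_t+\frac{\|E_tu_t\|^2}{2c(1-\sqrt\beta)}.$$

Rearranging and iterating, $\bar G_0$ is at most a constant times $\sum_t\beta^{t/2}E\|E_tu_t\|^2$.

It remains to bound $\bar G_0$ from below. Let $w=q-W_y(y,z)$, which is bounded on $S$. Choose $L'$ larger than both the Lipschitz constant of $W_y$ and $\sup\|w\|/r$. The trial point $y'=y-w/L'$ gives $\bar G_0\ge\|w\|^2/(2L')$. Moreover, strong concavity and (A.9) give

$$\tfrac c2\|y-g(k,z)\|^2\le\Delta(s)\le\beta\bar G_0.$$

Since $\|q-q^*(k,z)\|\le\|w\|+L'\|y-g(k,z)\|$, inequality (2) follows. An equilibrium exists from every state by Corollary 1, so $q^*$ takes values in $\Pi$.

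(iii) Investment maximises a strongly concave function over a fixed box, and the gradient of that function is Lipschitz in $(k,q)$. Hence $y$ is Lipschitz in $(k,q)$. So is $p$, which here equals $F_k+(1-\delta)(F_y+\beta q)$.

The feasible investment plans do not depend on the initial $k$. The values of these plans, as functions of $k$, have gradients with a common Lipschitz constant. Their supremum $v(\cdot,z)$ is therefore semiconvex as well as concave, and so has a Lipschitz gradient on $\operatorname{int}K$. The argument used for $y$ now shows that $g$, and hence $q^*$, is Lipschitz in $k$.

Lipschitz continuity in $z$ is automatic because $Z$ is finite. Together with (ii), this verifies Assumptions 2 and 3. The covering condition holds with $d$ equal to the dimension of $k$. □
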